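# On the Shape of the Rate-Distortion-Perception Function under Perfect Realism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect realism and mean squared error (MSE) distortion, the rate-distortion-perception function (RDPF) of a Gaussian vector is described by an adaptive water-level. We ask what this Gaussian solution says about other sources. We prove that, for every source on $\mathbb R^N$ with finite second moment, the RDPF $R(D)$ is a lower envelope of vertically shifted Gaussian RDPFs. The Gaussian curve that touches at a given point is found by inverting the water-level formula at the optimal error covariance. The recent result that the Gaussian is the hardest source under perfect realism is the limiting case in which the contact occurs at zero rate. We also show that $e^{-2R(D)/N}/D$ is convex for every source, a counterpart of Costa's concavity of the entropy power. Conversely, every nonnegative, convex, nonincreasing function $r$ for which $e^{-2r(d)}/d$ is convex is a limit of per-dimension RDPFs, so the possible curves are completely characterized. Lastly, each eigenvalue of the optimal error covariance is bounded by the adaptive water-levels of the source covariance and of the inverse Fisher information.

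## I. Introduction

Rate-distortion theory measures a reconstruction by its average distance from the source. The rate-distortion-perception framework of Blau and Michaeli [1] also constrains the law of the reconstruction. In the strictest regime, called *perfect realism*, this law must equal that of the source. The resulting function is known in closed form for few sources.

The Gaussian vector is one of them. Serra, Stavrou, and Kountouris [2, Sec. IV-C] showed that, when the Lagrange multiplier of the distortion is $1/(2w)$, a component of variance $v$ is allotted the distortion
$$\omega(v,w)=2v+w-\sqrt{4v^2+w^2}.\tag{1}$$
They call (1) an *adaptive water-level*, in contrast with the classical allocation $\min\{v,w\}$.

The classical allocation saturates at $v=w$, whereas (1) is strictly increasing in $v$ and can be inverted. One may therefore take the optimal error covariance of an arbitrary source and look for the Gaussian source that makes the same errors at the same multiplier. *Does such a Gaussian source always exist, and does it control the RDPF away from the point at which it was fitted?* We answer both questions affirmatively, and we use the answer to determine which curves can occur as RDPFs under perfect realism.

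### A. Related Work

The operational meaning of the RDPF with common randomness is established in [3], [4]. The scalar Gaussian curve under perfect realism appears in [5], its extension to Wasserstein perception in [6], and the vector case in [2], [7].

For a general source, the perfect realism problem is an information-constrained transport problem [8] with equal marginals. The closest earlier work is that of Zou, Chen, Özgür, and Wang [9], who prove that the Gaussian has the largest RDPF among sources with a given covariance. They also treat Wasserstein perception and limited common randomness, which we do not. Under perfect realism, their theorem supplies one Gaussian upper bound, which meets the curve at zero rate. We obtain one through every point of the curve.

The Lagrangian form of the problem is the Schrödinger problem [10]. Conforti and Tamanini [11] express the first two derivatives of its value in the regularization parameter through the energy of the Schrödinger bridge, and they identify the Fisher information term in its small-noise expansion. For equal marginals, we prove a bound on the second derivative that is exact for Gaussian sources at every value of the parameter.

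Our results are modeled on two facts about the additive Gaussian channel: Costa's concavity of the entropy power [12], and the single-crossing property of the minimum MSE [13]. There the joint law is given explicitly, whereas here it is reoptimized at each distortion level. Ripani [14] extended Costa's theorem along a fixed entropic interpolation, which is a different question.

### B. Our Approach and Contributions

The paper contains the following results.

- In Section III-A, we show that the matching Gaussian source always exists. We also bound each eigenvalue of the optimal error covariance by two adaptive water-levels (Theorem 1).
- In Section III-B, we prove a concavity property of the gap between a source and any Gaussian reference (Theorem 2). It implies that the RDPF is an envelope of shifted Gaussian RDPFs (Theorem 3).
- In Section IV, we prove that $e^{-2R(D)/N}/D$ is convex (Theorem 4). We then show that, besides nonnegativity, monotonicity, and convexity, this is the only constraint on per-dimension RDPFs and their limits (Theorem 5).

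The proofs borrow three known devices. The first is the Markov property of the Schrödinger bridge at its midpoint [10]; a different midpoint construction is used in [9]. The second expresses the Hessian of an entropic transport cost as a squared distance from additive functions (see, e.g., [15]). The third is a random tree code of the type of Derrida's generalized random energy model [16], [17]. The main new step is a sharp lower bound on that squared distance, given in Appendix C.

### C. Notation

Logarithms are natural. A *source* is a random vector $X\sim p$ on $\mathbb R^N$ with finite second moment and covariance $\Sigma$. Its reconstruction is denoted by $Y$. We write $\Pi(p,p)$ for the set of couplings of $p$ with itself. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_N(A)$, and $\preceq$ is the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. If $p$ has a weakly differentiable density with $\nabla\log p\in L^2(p)$, its Fisher information matrix is $J=\mathbb E[\nabla\log p(X)\,\nabla\log p(X)^T]$.

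## II. Preliminaries on the RDPF and the Adaptive Water-Level

### A. RDPF under Perfect Realism

**Definition 1** (RDPF). For $D>0$,
$$R_X(D)=\inf\big\{I(X;Y):\ Y\sim p,\ \mathbb E\|X-Y\|^2\le D\big\}.$$
The *per-dimension RDPF* is $r_X(d)=R_X(Nd)/N$.

The function $R_X$ vanishes for $D\ge D_{\max}=2\operatorname{Tr}\Sigma$. A constant source has $R_X\equiv0$, and we leave this trivial case aside in the proofs.

For $\mathbf w\in(0,\infty)^N$, consider the Lagrangian
$$L_X(\mathbf w)=\min_{\Pi(p,p)}\Big\{I(X;Y)+\sum_{i=1}^N\frac{\mathbb E(X_i-Y_i)^2}{2w_i}\Big\}.\tag{2}$$
Let $K=\mathbb E[(X-Y)(X-Y)^T]$ be the error covariance of its minimizer. When all $w_i$ equal $w$, we write $L_X(w)$, $K_w$, and $D(w)=\operatorname{Tr}K_w$. The next lemma collects standard facts.

**Lemma 1.** *For every source, the following hold.*

(i) *The minimizer in (2) is unique. For some measure $\mu$ equivalent to $p$, it has the form*
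$$\pi(dx,dy)=\exp\Big(-\sum_i\frac{(x_i-y_i)^2}{2w_i}\Big)\mu(dx)\mu(dy).\tag{3}$$

(ii) *In the variables $s_i=1/w_i$, the function $L_X$ is continuously differentiable, with $\partial L_X/\partial s_i=K_{ii}/2$.*

(iii) *We have $0\le L_X(w)\le\operatorname{Tr}\Sigma/w$, and $D(w)\to D_{\max}$ as $w\to\infty$. Moreover, $R_X$ is finite, convex, and nonincreasing, and*
$$R_X(D)=\sup_{w>0}\Big\{L_X(w)-\frac D{2w}\Big\}.\tag{4}$$
*For $D=D(w_0)$, the supremum is attained at $w_0$.*

(iv) *There are finitely supported sources $X_n$ with $L_{X_n}(\mathbf w)\to L_X(\mathbf w)$ for all $\mathbf w$.*

*Proof:* See Appendix A. ∎

### B. Gaussian Sources

We recall the Gaussian solution [2], [5]–[7]. A scalar Gaussian source of variance $v\ge0$ has RDPF
$$r_v(d)=\begin{cases}\dfrac12\log\dfrac{4v^2}{d(4v-d)},&0<d<2v,\\[1ex]0,&d\ge2v.\end{cases}\tag{5}$$
Its Lagrangian $\inf_d\{r_v(d)+d/(2w)\}$ equals $\ell(v/w)$, where
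$$\ell(x)=\min_{-1<\rho<1}\Big\{-\tfrac12\log(1-\rho^2)+x(1-\rho)\Big\}.\tag{6}$$
The function $\ell$ is concave and increases from $0$ to $\infty$. The optimal distortion is (1), so that $\partial_s\ell(vs)=\omega(v,1/s)/2$.

For $S\succeq0$, we denote the RDPF of $\mathcal N(0,S)$ by $R^G_S$. Its Lagrangian is $\operatorname{Tr}\ell(S/w)$, and its optimal error covariance is $\omega(S,w)$.

For $v>0$, it is convenient to use the unfilled fraction of the water-level, $f=1-\omega(v,w)/w\in(0,1)$. The minimizer in (6) for $x=v/w$ is then $\rho=(1-f)/(1+f)$, and
$$w=\frac{4vf}{1-f^2},\qquad \ell(v/w)=\phi(f):=\frac{1-f}2+\log(1+f)-\frac12\log(4f).\tag{7}$$

## III. Adaptive Water-Filling for General Vector-Valued Sources

In this section, we first construct the Gaussian source that matches a given source at one multiplier. We then compare the two sources at all other multipliers.

### A. The Effective Covariance

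The map $v\mapsto\omega(v,w)$ is an increasing bijection from $[0,\infty)$ onto $[0,w)$. A matching Gaussian source therefore exists exactly when $K_w\prec wI$.

**Theorem 1** (Water-level bounds). *For every source and every $w>0$, we have $K_w\prec wI$. The unique matrix $S_w\succeq0$ with $\omega(S_w,w)=K_w$ is*
$$S_w=\tfrac14K_w(2wI-K_w)(wI-K_w)^{-1},\tag{8}$$
*and it satisfies $S_w\preceq\Sigma$. Moreover, for $i=1,\dots,N$,*
$$\omega\big(\lambda_i(J^{-1}),w\big)\le\lambda_i(K_w)\le\omega\big(\lambda_i(\Sigma),w\big),\tag{9}$$
*where the lower bound applies whenever $J$ is defined.*

*Proof:* See Appendix B. ∎

We call $S_w$ the *effective covariance* at level $w$. For a nondegenerate Gaussian source, $S_w=\Sigma=J^{-1}$, so both bounds in (9) are attained.

### B. The Envelope of Gaussian RDPFs

The following theorem is the basis of all the remaining results.

**Theorem 2** (Concavity). *Fix a source $X$ and numbers $v_1,\dots,v_N>0$. Let $f_i(t)=f_i(0)+th_i$ with all $h_i\ge0$, where $t$ ranges over an interval on which $0<f_i(t)<1$. Set $w_i(t)=4v_if_i(t)/(1-f_i(t)^2)$. Then*
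$$\Psi(t)=L_X(\mathbf w(t))-\sum_{i=1}^N\ell\big(v_i/w_i(t)\big)$$
*is concave in $t$.*

*Proof:* See Appendix C. ∎

The reference variances $v_i$ are arbitrary. Choosing them to be the eigenvalues of an effective covariance produces a stationary point of $\Psi$, which must be a global maximum. This gives the next result.

**Theorem 3** (Envelope). *For a source $X$, let $c(w)=L_X(w)-\operatorname{Tr}\ell(S_w/w)$. Then $0\le c(w)\le\operatorname{Tr}\Sigma/w$ and, for every $w>0$,*
$$R_X(D)\le c(w)+R^G_{S_w}(D)\qquad\text{for all }D>0,\tag{10}$$
*with equality at $D=D(w)$. Furthermore,*
$$R_X(D)=\inf_{w>0}\big\{c(w)+R^G_{S_w}(D)\big\},\tag{11}$$
*and the infimum is attained if $D<D_{\max}$.*

*Proof:* See Appendix D. ∎

**Remark 1** (On Theorem 3). After paying $c(w)$ nats, the source is no harder to compress than $\mathcal N(0,S_w)$ at any distortion level, and this accounting is exact at $D(w)$. Both $c(w)$ and $S_w$ are obtained from a single solution of (2).

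**Remark 2** (Gaussian extremality). Since $S_w\preceq\Sigma$ and $c(w)\to0$, letting $w\to\infty$ in (10) gives $R_X\le R^G_\Sigma$. This is the perfect realism case of the inequality in [9, Theorem 7].

## IV. Characterization of the RDPF Curves

By (5), the function $e^{-2r_v(d)}/d$ equals $(4v-d)/(4v^2)$ for $d\le2v$. It is thus affine wherever the Gaussian rate is positive, just as the entropy power of a white Gaussian vector is affine under added white noise. The analogue of Costa's theorem is the following.

**Theorem 4** (Convexity). *For every source on $\mathbb R^N$, the function*
$$D\longmapsto\frac{e^{-2R_X(D)/N}}{D}$$
*is convex and nonincreasing on $(0,\infty)$.*

*Proof:* See Appendix D. ∎

The next theorem shows that no further dimension-free constraint exists.

**Theorem 5** (Characterization). *For a function $r:(0,\infty)\to[0,\infty)$, the following are equivalent.*

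(a) *There are sources $X_n$, of arbitrary dimensions, such that $r_{X_n}\to r$ pointwise.*

(b) *The function $r$ is convex and nonincreasing, and $e^{-2r(d)}/d$ is convex.*

(c) *The function $r$ is convex and is the infimum of a family of functions $c+r_v$ with $c,v\ge0$.*

*The sources in (a) can be taken to be finitely supported.*

*Proof:* See Appendix E. ∎

**Remark 3** (On Theorem 5). The dimensions of our sources $X_n$ tend to infinity. In a fixed dimension, condition (b) is necessary, but we do not claim that it is sufficient.

**Corollary 1** (Curvature). *Any $r$ as in Theorem 5, and in particular any $r_X$, has a locally Lipschitz derivative. Almost everywhere,*
$$0\le r''(d)\le\frac{1+\big(1+2d\,r'(d)\big)^2}{2d^2}\le\frac1{d^2}.\tag{12}$$

*Proof:* Each $r_v$ is continuously differentiable, and $r_v''(d)=\frac1{2d^2}+\frac1{2(4v-d)^2}\le d^{-2}$ for $d<2v$. Hence $r_v(d)+\log d$ is concave, and by (c) so is $r(d)+\log d$. Since $r$ is convex, $r'$ is locally Lipschitz.

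Let $G(d)=e^{-2r(d)}/d$. The middle inequality in (12) is $G''\ge0$. Since $G$ is convex and tends to $0$ at infinity, $G'\le0$. Together with $r'\le0$, this gives $0\le1+2d\,r'(d)\le1$ and hence the last inequality. ∎

**Remark 4** (Computation). Time sharing between two known points bounds the RDPF from above. Theorem 4 bounds it from below between the same two points. By (12), linear interpolation on a geometric grid of ratio $1+\eta$ has error at most $\eta^2/8$ nats per dimension, for every source. In particular, no corner can form even as $N\to\infty$. The classical Gaussian rate-distortion function, by contrast, has a corner where it reaches zero.

## V. Examples

### A. A Binary Source

Let $X$ be uniform on $\{-1,1\}$. Then $R_X(D)=\log2-h_b(D/4)$ for $D\le2$, where $h_b$ is the binary entropy function, and $D(w)=4/(1+e^{2/w})$. At $w=1$ we obtain $D(1)\approx0.477$, $S_1\approx0.347$, and $c(1)\approx0.276$. The table compares the resulting bound with the Gaussian bound of [9].

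| $D$ | 0.25 | 0.40 | 0.477 | 0.60 |
|---|---|---|---|---|
| $R_X(D)$ | 0.459 | 0.368 | 0.328 | 0.270 |
| Bound (10) with $w=1$ | 0.540 | 0.375 | 0.328 | 0.286 |
| $R^G_\Sigma(D)$ | 0.725 | 0.511 | 0.434 | 0.337 |

### B. Positive Perception Levels

Theorem 4 fails at every positive squared Wasserstein-2 perception level $P$, already for $X\sim\mathcal N(0,1)$. Let $0<P<1$ and $\tau=1-\sqrt P$. For $|1-D|<\tau^2$, the closed form in [6, Theorem 1] gives
$$\frac{e^{-2R(D,P)}}{D}=\frac1{4\tau^2}\Big[(1+\tau)^2+P-D-\frac{P(1+\tau)^2}{D}\Big],$$
which is strictly concave in $D$. For $P\ge1$, the same quantity equals $\min\{1,1/D\}$, which is not convex either.

## Appendix A: Useful Results on the Optimal Coupling

*Proof of Lemma 1:* (i) We use the following result [18, Theorem 4.2]. If a cost $k\ge0$ is integrable under $p\otimes p$, then $I(X;Y)+\mathbb Ek(X,Y)$ has a unique minimizer over $\Pi(p,p)$. Its density with respect to $p\otimes p$ is $e^{\alpha(x)+\beta(y)-k(x,y)}$ for real-valued measurable $\alpha,\beta$. Our cost is symmetric, so the minimizer is symmetric. Hence $\alpha-\beta$ is almost surely constant, which gives (3).

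(ii) The set $\Pi(p,p)$ is weakly compact. On it, mutual information is lower semicontinuous, and the error covariance is continuous by uniform integrability. By uniqueness, the minimizer and $K$ depend continuously on $(s_i)$. The function $L_X$ is concave in $(s_i)$ and has the continuous supergradient $(K_{ii}/2)$, so it is continuously differentiable.

(iii) The product coupling gives $L_X(w)\le\operatorname{Tr}\Sigma/w$. As $w\to\infty$, the optimal mutual information therefore tends to $0$. By Pinsker's inequality the minimizer tends to $p\otimes p$, so $D(w)\to D_{\max}$.

Choose finite-valued maps $q_n$ with $\mathbb E\|X-q_n(X)\|^2\to0$. Resampling $X$ given $q_n(X)$ shows that $R_X(D)<\infty$ for all $D>0$. Monotonicity is clear, and convexity follows by mixing couplings. Since $L_X(w)=\inf_{D>0}\{R_X(D)+D/(2w)\}$, with the infimum attained at $D(w)$, convex duality gives (4) and the claim following it.

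(iv) Let $X_n=q_n(X)$. Applying $q_n$ to both coordinates maps self-couplings of $X$ to self-couplings of $X_n$. Applying the conditional law of $X$ given $X_n$ independently to both coordinates maps in the opposite direction. Neither operation increases mutual information. Each changes the root mean squared errors by at most $2(\mathbb E\|X-X_n\|^2)^{1/2}$, and these errors are uniformly bounded. The claim follows. ∎

The next lemma describes the midpoint of the Schrödinger bridge.

**Lemma 2.** *Let $(X,Y)$ be optimal in (2) with all $w_i=1$, and put $F=I-K$. Let $\xi\sim\mathcal N(0,I)$ be independent of $(X,Y)$, and define*
$$Z=\tfrac12(X+Y+\xi).$$
*Given $Z=z$, the vectors $X$ and $Y$ are independent and identically distributed, with smooth mean $m(z)$ and covariance $C(z)$. The map $b(z)=2(m(z)-z)$ has Jacobian $4C(z)-2I$. Writing $b=b(Z)$ and $C=C(Z)$, we have $\mathbb Eb=0$ and*
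$$\mathbb E[2C]=K,\qquad\mathbb E[bb^T]=F,\qquad\mathbb E[\xi b^T]=-F,\qquad\mathbb E[bZ^T]=-\tfrac12I.\tag{13}$$

*Proof:* We have
$$\tfrac12\|x-y\|^2+2\|z-\tfrac{x+y}2\|^2=\|x-z\|^2+\|y-z\|^2.$$
By (3), the law of $(X,Y,Z)$ is therefore proportional to
$$e^{-\|x-z\|^2}\mu(dx)\;e^{-\|y-z\|^2}\mu(dy)\;dz.$$
Thus $X$ and $Y$ are conditionally independent and identically distributed. Moreover, $\psi(z)=\int e^{-\|x-z\|^2}\mu(dx)$ belongs to $L^2(\mathbb R^N)$.

The function $e^{\|z\|^2}\psi(z)$ is a Laplace transform that is finite almost everywhere, hence everywhere. The conditional laws thus form an exponential family with natural parameter $2z\in\mathbb R^N$. Consequently, $m$ and $C$ are smooth and $\nabla m=2C$.

Conditional independence gives $\mathbb E[2C]=K$. Since $\xi=2Z-X-Y$, it also gives $\mathbb E[\xi\mid Z]=-b$ and $\operatorname{Cov}(\xi\mid Z)=2C$. Hence $\mathbb Eb=0$ and $I=\mathbb E[bb^T]+K$. Finally, $\mathbb E[\xi b^T]=-\mathbb E[bb^T]$ and $\mathbb E[bZ^T]=-\mathbb E[\xi Z^T]=-I/2$. ∎

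## Appendix B: Proof of Theorem 1

Replacing $X$ by $X/\sqrt w$, we may assume $w=1$. We use the notation of Lemma 2.

**Upper bound.** Since $\operatorname{Cov}(X+Y)=4\Sigma-K$, we have $\operatorname{Cov}(Z)=\Sigma+F/4$. By (13), the covariance of $(b,Z)$ is
$$\begin{pmatrix}F&-I/2\\-I/2&\Sigma+F/4\end{pmatrix}\succeq0.$$
The off-diagonal block is invertible, so $F\succ0$, that is, $K\prec I$. Taking the Schur complement gives
$$\Sigma\succeq\tfrac14(F^{-1}-F).$$
The right-hand side is the matrix in (8), and it solves $\omega(S,1)=K$ by (7). The upper bound in (9) follows because $\omega(\cdot,1)$ is increasing.

**Lower bound.** Fix a unit vector $e$, and denote components along $e$ by a subscript. Put
$$\theta=e^TFe,\qquad\eta(X)=\mathbb E[Y_e-X_e\mid X],\qquad\beta=\mathbb E\,\eta(X)^2.$$
We know that $\theta>0$. Also $\theta<1$, because $(X,Y)$ has a density.

Consider the variables $Y_e-X_e$ and $b_e+\theta\xi_e$. They are orthogonal, since $\mathbb E[Y-X\mid Z]=0$ and $\xi$ is independent of $(X,Y)$. By (13), their second moments are $1-\theta$ and $\theta(1-\theta)$.

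Both variables have conditional mean $\eta(X)$ given $X$. For the second one, this follows from $\mathbb E[m(Z)\mid X]=\mathbb E[Y\mid X]$ and $\mathbb E[2Z\mid X]=X+\mathbb E[Y\mid X]$. Bessel's inequality for $\eta(X)$ now yields
$$\beta\ge\frac{\beta^2}{1-\theta}+\frac{\beta^2}{\theta(1-\theta)},\qquad\text{so that}\qquad\beta\le\frac{\theta(1-\theta)}{1+\theta}.\tag{14}$$

The integral $\int e^{-\|x-y\|^2/2}\mu(dy)$ is a constant multiple of $\int e^{-\|x-z\|^2}\psi(z)\,dz$, so it is finite for all $x$. The laws of $Y$ given $X=x$ therefore form an exponential family on $\mathbb R^N$. Hence $\eta$ is smooth, with $\partial_e\eta(x)=\operatorname{Var}(Y_e\mid X=x)-1$.

Since $\eta\in L^2(p)$ and $\partial_e\eta\in L^1(p)$, integration by parts with a smooth cutoff gives
$$\mathbb E[\eta(X)\,\partial_e\log p(X)]=1-\mathbb E\operatorname{Var}(Y_e\mid X)=\theta+\beta.$$
By the Cauchy–Schwarz inequality, $\beta>0$ and $e^TJe\ge(\theta+\beta)^2/\beta$. The last expression decreases in $\beta$ on $(0,\theta]$, so (14) gives $e^TJe\ge4\theta/(1-\theta^2)$. By (7), this is equivalent to
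$$e^TKe\ge\omega\big(1/e^TJe,\,1\big).$$
On the span of the top $i$ eigenvectors of $J^{-1}$, we have $1/e^TJe\ge\lambda_i(J^{-1})$. The Courant–Fischer theorem completes the proof. ∎

## Appendix C: Proof of Theorem 2

Pointwise limits preserve concavity, so by Lemma 1(iv) we may assume that $X$ has finite support. The minimizer $\pi_t$ then lies in the relative interior of the polytope $\Pi(p,p)$, where the objective is smooth with positive definite Hessian. By the implicit function theorem, $\pi_t$ is smooth in $t$. With $s_i=1/w_i$, formula (3) reads
$$\pi_t(x,y)=\exp\Big(u_t(x)+u_t(y)+\sum_is_i(t)x_iy_i\Big).$$
Setting $y=x$ shows that $u_t$ is smooth in $t$ as well.

We show that $\Psi''\le0$ at an arbitrary $t_0$. Dividing $X_i$ by $\sqrt{w_i(t_0)}$ and $v_i$ by $w_i(t_0)$ leaves $\Psi$ unchanged, so we may assume $w_i(t_0)=1$. All quantities below are evaluated at $t_0$, and dots denote derivatives in $t$. Put
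$$g_i=1-f_i\in(0,1),\qquad a_i=\frac{2h_i}{f_i(1-f_i^2)}\ge0.$$
From $s_i=(f_i^{-1}-f_i)/(4v_i)$ and $s_i(t_0)=1$, we obtain
$$-\dot s_i=\frac{a_i(1+f_i^2)}2,\qquad\frac{\ddot s_i}2=\frac{a_i^2(1-f_i^2)}4.$$
In the notation of Lemma 2, define
$$\Delta=2C(Z)-\operatorname{diag}(g_1,\dots,g_N),\qquad\epsilon_i=\mathbb E\Delta_{ii}.$$
By (13), $K_{ii}=g_i+\epsilon_i$ and $F_{ii}=f_i-\epsilon_i$.

**Step 1: The second derivative.** Let
$$Q=-\partial_t\log\pi_t(X,Y)=\sum_i\frac{a_i(1+f_i^2)}2X_iY_i-\dot u(X)-\dot u(Y).$$
The marginals of $\pi_t$ are fixed, so $\mathbb E[Q\mid X]=\mathbb E[Q\mid Y]=0$. By Lemma 1(ii), $\dot L_X=\frac12\sum_i\dot s_i\,\mathbb E(X_i-Y_i)^2$. The variable $\frac12\sum_i\dot s_i(X_i-Y_i)^2$ differs from $Q$ by a function of $X$ plus a function of $Y$. Differentiating once more therefore gives
$$\ddot L_X=\sum_i\frac{a_i^2(1-f_i^2)}4(g_i+\epsilon_i)-\mathbb EQ^2.\tag{15}$$
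It remains to bound $\mathbb EQ^2$ from below.

**Step 2: A variable orthogonal to $Q$.** For fixed $(X,Y)$, regard
$$\zeta_i=\frac{a_ig_i}4\big[(1+f_i)\xi_i+2b_i(Z)\big]$$
as a function of $\xi$, and write $\partial_j=\partial/\partial\xi_j$. The Jacobian formula in Lemma 2 gives
$$\partial_j\zeta_i=\frac{a_ig_i}4\big(g_i\mathbf 1_{\{i=j\}}+2\Delta_{ij}\big).$$
Define $V=\sum_i(\xi_i\zeta_i-\partial_i\zeta_i)$.

Since $X$ has finite support, all derivatives of $\zeta$ are bounded. Gaussian integration by parts, applied conditionally on $(X,Y)$, gives the standard identities (see [19, Sec. 1.3])
$$\mathbb E[V\mid X,Y]=0,\qquad\mathbb EV^2=\sum_i\mathbb E\zeta_i^2+\sum_{i,j}\mathbb E[\partial_j\zeta_i\,\partial_i\zeta_j].$$
By (13),
$$\mathbb E\zeta_i^2=\frac{a_i^2g_i^2}{16}\big[(1+f_i)^2-4f_i(f_i-\epsilon_i)\big],$$
while
$$\sum_{i,j}\mathbb E[\partial_j\zeta_i\,\partial_i\zeta_j]=\sum_i\frac{a_i^2g_i^2}{16}(g_i^2+4g_i\epsilon_i)+\frac14\sum_{i,j}a_ia_jg_ig_j\,\mathbb E\Delta_{ij}^2.$$
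Adding these and using $f_i+g_i=1$, we obtain
$$\mathbb EV^2=\sum_ia_i^2g_i^2\Big(\frac{1-f_i^2}8+\frac{\epsilon_i}4\Big)+\frac14\sum_{i,j}a_ia_jg_ig_j\,\mathbb E\Delta_{ij}^2.\tag{16}$$

**Step 3: Projection given the midpoint.** Substitute $\xi=2Z-X-Y$ in $V$. Products of a coordinate of $X$ with a coordinate of $Y$ arise only from the terms $\xi_i^2$. These contribute $\frac12a_i(1-f_i^2)X_iY_i$, so the coefficient of $X_iY_i$ in $Q+V$ is $a_i$. Hence, for some square-integrable $A$ and $B$,
$$Q+V=H+A(X,Z)+B(Y,Z),\qquad H=\sum_ia_i\big(X_i-m_i(Z)\big)\big(Y_i-m_i(Z)\big).$$

By conditional independence, $\mathbb E[H\mid X,Z]=\mathbb E[H\mid Y,Z]=0$, and
$$\mathbb EH^2=\sum_{i,j}a_ia_j\,\mathbb EC_{ij}^2=\sum_ia_i^2\Big(\frac{g_i^2}4+\frac{g_i\epsilon_i}2\Big)+\frac14\sum_{i,j}a_ia_j\,\mathbb E\Delta_{ij}^2.\tag{17}$$
Since $V$ is orthogonal to $Q$ and $H$ is orthogonal to $A+B$,
$$\mathbb EQ^2+\mathbb EV^2=\mathbb E(Q+V)^2\ge\mathbb EH^2.$$

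Subtracting (16) from (17) and using $2g_i-g_i^2=1-f_i^2$ gives
$$\mathbb EQ^2\ge\sum_ia_i^2\Big[\frac{g_i^2(1+f_i^2)}8+\frac{(1-f_i^2)\epsilon_i}4\Big]+\Gamma,\tag{18}$$
where
$$\Gamma=\frac14\sum_{i,j}a_ia_j(1-g_ig_j)\,\mathbb E\Delta_{ij}^2\ge0.$$
The nonnegativity of $\Gamma$ is where the hypothesis $h_i\ge0$ is used.

**Step 4: Comparison with the Gaussian reference.** When (18) is inserted in (15), the terms in $\epsilon_i$ cancel. What remains is
$$\ddot L_X\le\sum_i\frac{a_i^2g_i^2(1+2f_i-f_i^2)}8-\Gamma=\sum_ih_i^2\,\frac{1+2f_i-f_i^2}{2f_i^2(1+f_i)^2}-\Gamma.$$
By (7), the Gaussian term in $\Psi$ is $\sum_i\phi(f_i(t))$, and
$$\phi''(f)=\frac1{2f^2}-\frac1{(1+f)^2}=\frac{1+2f-f^2}{2f^2(1+f)^2}.$$
Thus $\Psi''(t_0)\le-\Gamma\le0$. ∎

## Appendix D: Proofs of Theorems 3 and 4

By Lemma 1(ii), the function $\Psi$ of Theorem 2 is differentiable for every source, with
$$\Psi'(t)=\frac12\sum_i\dot s_i(t)\big[K_{ii}-\omega(v_i,w_i(t))\big],\tag{19}$$
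where $K$ is the optimal error covariance at $\mathbf w(t)$. Also, $D(w)$ is continuous, is less than $Nw$ by Theorem 1, and tends to $D_{\max}$. It therefore takes every value in $(0,D_{\max})$.

*Proof of Theorem 3:* Fix $w_0$. Rotate the coordinates so that $K_{w_0}$ is diagonal, and write $S_{w_0}=\operatorname{diag}(v_i)$. If $v_i=0$, then $X_i=Y_i$ almost surely. Since the coupling (3) is equivalent to $p\otimes p$, the coordinate $X_i$ is then constant and may be deleted. We thus assume that all $v_i>0$.

Let $w>0$. Let $f_i(t)$ be affine, with values $1-\omega(v_i,w_0)/w_0$ at $t=0$ and $1-\omega(v_i,w)/w$ at $t=1$. By (7), all the slopes have the sign of $w-w_0$. Theorem 2 therefore applies, after reversing $t$ if necessary.

By (19) and the choice of $v_i$, we have $\Psi'(0)=0$. Hence $\Psi(1)\le\Psi(0)$, that is,
$$L_X(w)\le c(w_0)+\operatorname{Tr}\ell(S_{w_0}/w)\qquad\text{for all }w>0.\tag{20}$$
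Letting $w\to\infty$ gives $c(w_0)\ge0$, and $c(w_0)\le L_X(w_0)\le\operatorname{Tr}\Sigma/w_0$.

Applying (4) to both sides of (20) gives (10). At $D=D(w_0)$ both suprema are attained at $w_0$, so equality holds there. This proves (11) for $D<D_{\max}$. For $D\ge D_{\max}$, we have $R^G_{S_w}(D)=0$ because $S_w\preceq\Sigma$, and $c(w)\to0$ as $w\to\infty$. ∎

We record a consequence for later use. Let $w_0\to\infty$ in (20), and use $S_{w_0}\preceq\Sigma$ together with the monotonicity and concavity of $\ell$. This gives
$$L_X(w)\le N\ell\Big(\frac{\operatorname{Tr}\Sigma}{Nw}\Big).\tag{21}$$

*Proof of Theorem 4:* We claim that for every $d_0>0$ there are $c,v\ge0$ such that $r_X\le c+r_v$, with equality at $d_0$.

If $Nd_0\ge D_{\max}$, take $c=0$ and $v=\operatorname{Tr}\Sigma/N$, and use (21) and (4).

Otherwise, choose $w_0$ with $D(w_0)=Nd_0$. Since $0<d_0<w_0$, there is $v>0$ with $\omega(v,w_0)=d_0$. Apply Theorem 2 with $v_i=v$ and $f_i(t)=t\in(0,1)$ for all $i$. The $\dot s_i$ are now equal, so (19) vanishes at the parameter corresponding to $w_0$. Thus $L_X(w)-N\ell(v/w)$ is maximal at $w_0$. Denote the maximum by $Nc$. As in the preceding proof, $c\ge0$, and (4) gives the claim.

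The function $G_v(d)=e^{-2r_v(d)}/d$ equals $1/d$ for $d\ge2v$. For $d\le2v$, it equals the tangent line of $1/d$ at $2v$. Hence $G_v$ is convex and nonincreasing. By the claim, $e^{-2r_X(d)}/d$ is a supremum of functions $e^{-2c}G_v$, so it has the same two properties. ∎

## Appendix E: Proof of Theorem 5

**(a) implies (b).** The properties in (b) hold for each $r_{X_n}$ by Lemma 1 and Theorem 4. They are preserved by pointwise limits.

**(b) implies (c).** Let $G(d)=e^{-2r(d)}/d$. An upward jump of $r'$ corresponds to a downward jump of $G'$, and conversely. Since both functions are convex, both are differentiable. Moreover, $G$ is positive and tends to $0$ at infinity, so $G'<0$.

Fix $d_0$. The tangent to $G$ at $d_0$ can be written as
$$T(d)=e^{-2c}\,\frac{4v-d}{4v^2}$$
with $v>0$ and $c\in\mathbb R$. The function $dG(d)=e^{-2r(d)}$ is nondecreasing, so $dT(d)$ has a nonnegative derivative at $d_0$. This means that $d_0\le2v$.

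From $G\ge T$ we obtain $r\le c+r_v$ on $(0,2v]$, with equality at $d_0$. For $d\ge2v$, we have $0\le r(d)\le r(2v)\le c$. Hence $c\ge0$, and $r\le c+r_v$ everywhere. Varying $d_0$ gives (c).

**(c) implies (a).** Define
$$\Lambda(w)=\inf_{d>0}\Big\{r(d)+\frac d{2w}\Big\}=\inf_{(c,v)}\big\{c+\ell(v/w)\big\},$$
where the last infimum runs over the given family. Fix a finite set $\mathcal W\subset(0,\infty)$ and $\varepsilon>0$. We first construct a finitely supported source with $|L_X/N-\Lambda|\le2\varepsilon$ on $\mathcal W$.

*Step 1: Reduction to finitely many pairs.* Choose finitely many pairs $(c,v)$ whose minimum $\Lambda_*(w)=\min\{c+\ell(v/w)\}$ is within $\varepsilon$ of $\Lambda$ on $\mathcal W$. Add a pair $(0,v)$ and a pair $(c,0)$, with $v$ and $c$ so large that $\Lambda_*$ does not change on $\mathcal W$. Discard every pair that is at least as large as another in both entries. The remaining pairs can be ordered so that
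$$0=c_0<c_1<\dots<c_m,\qquad v_0>v_1>\dots>v_m=0.$$
If $m=0$, a constant source suffices. Assume $m\ge1$, and let $N>m+3$.

*Step 2: The source.* Take a rooted tree of depth $m$ in which each node at depth $k-1$ has $M_k=\lceil e^{N(c_k-c_{k-1})}\rceil$ children. Attach a random vector in $\mathbb R^N$ to each non-root node, level by level, independently given the earlier levels. At depth $k$, the vector is uniform on the sphere of radius $\sqrt{N(v_{k-1}-v_k)}$ in the orthogonal complement of the vectors of the node's ancestors.

For a fixed realization of these vectors, let $X=U_1+\dots+U_m$ be their sum along a uniformly chosen path from the root to a leaf. By orthogonality, the tail $T_k=U_{k+1}+\dots+U_m$ satisfies $\|T_k\|^2=Nv_k$.

*Step 3: Upper bound.* Let $A_k$ be the node of the path at depth $k$. Its entropy is at most $Nc_k+m\log2$. Given $A_k$, the covariance of $X$ has trace at most $Nv_k$.

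Couple each conditional law optimally with itself. The result is a self-coupling of $X$ with $I(X;Y)\le H(A_k)+I(X;Y\mid A_k)$. By (21),
$$L_X(w)\le Nc_k+m\log2+N\ell(v_k/w).$$
Minimizing over $k$ gives $L_X(w)\le N\Lambda_*(w)+m\log2$ for every realization.

*Step 4: Lower bound.* Let $X'$ be the sum along a second, independent path. The Gibbs variational inequality gives
$$L_X(w)\ge-\log\mathcal Z(w),\qquad\mathcal Z(w)=\mathbb E\big[e^{-\|X-X'\|^2/(2w)}\,\big|\,\text{the vectors}\big].$$

We average $\mathcal Z(w)$ over the vectors. The two paths agree exactly up to depth $k$ with probability at most $e^{-Nc_k}$. If $k=m$, then $X=X'$.

Suppose $k<m$, and condition on the two paths and their $k$ common vectors. The tails $T_k$ and $T_k'$ are then independent. By rotation invariance, each is uniform on the sphere of radius $\sqrt{Nv_k}$ in the same subspace of dimension $N-k$. The cosine $\rho$ of their angle has density at most $\sqrt N(1-\rho^2)^{(N-k-3)/2}$, and $\|X-X'\|^2=2Nv_k(1-\rho)$. By (6),
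$$(1-\rho^2)^{(N-k-3)/2}\,e^{-Nv_k(1-\rho)/w}\le e^{-(N-k-3)\ell(v_k/w)}.$$
Therefore
$$\mathbb E\mathcal Z(w)\le2\sqrt N\sum_{k=0}^me^{-Nc_k-(N-m-3)\ell(v_k/w)}.$$

For $N>|\mathcal W|$, Markov's inequality provides a realization with $\mathcal Z(w)\le N\,\mathbb E\mathcal Z(w)$ for all $w\in\mathcal W$. For this realization, $L_X(w)\ge N\Lambda_*(w)-O(\log N)$ on $\mathcal W$. Together with Step 3, this gives the required source when $N$ is large.

*Step 5: Passage to the RDPF.* Let $\mathcal W$ exhaust the positive rationals and let $\varepsilon\to0$. We obtain sources $X_n$ on $\mathbb R^{N_n}$ such that
$$\Theta_n(s):=L_{X_n}(1/s)/N_n\longrightarrow\Theta(s):=\Lambda(1/s)$$
for every rational $s>0$. Fix $d>0$. By (4), and because $r$ is convex and nonincreasing,
$$r_{X_n}(d)=\sup_{s>0}\{\Theta_n(s)-sd/2\},\qquad r(d)=\sup_{s>0}\{\Theta(s)-sd/2\}.$$
The function $\Theta$ is concave, hence continuous on $(0,\infty)$, so $\liminf_nr_{X_n}(d)\ge r(d)$.

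For the reverse inequality, Lemma 1(ii) and Theorem 1 give $0\le\Theta_n'(s)\le1/(2s)$. The first supremum may thus be restricted to $s\le1/d$. For rational $\delta>0$, the monotonicity of $\Theta_n$ gives
$$r_{X_n}(d)\le\max_{1\le j\le\lceil1/(d\delta)\rceil}\{\Theta_n(j\delta)-j\delta d/2\}+\delta d/2.$$
Hence $\limsup_nr_{X_n}(d)\le r(d)+\delta d/2$. Letting $\delta\to0$ completes the proof. ∎
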